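# Micro-randomized Trials with Categorical Treatments: Identification and Minimax Sample Size for the Gain from Tailoring

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to run a micro-randomized trial (MRT) with several treatment levels is to learn whether different people should receive different levels. Sample size formulas for average effects do not address this question. We study the gain from tailoring, which is the benefit of giving each person their own best level instead of the best common level. For $n$ participants, $T$ decision points and $K$ active levels, we determine the smallest gain that any design and test can detect. The answer is sharp up to a constant when $n\ge K^3$, and up to a factor $\log(eK)$ otherwise. Up to logarithmic factors, detecting a gain $\epsilon$ takes $1/\epsilon+\{K/(T\epsilon^2)\}^2$ participants once $T$ exceeds $\epsilon^{-2}$. A nonadaptive design that offers each participant a random subset of the levels attains this bound. The conventional design, in which all participants share the same randomization probabilities, can need follow-up longer by a factor of order $K$. With unlimited participants, the gain is identified only to within order $\sqrt K/T$, while any gain above order $\{\log(eK)/T\}^2$ can be distinguished from zero.

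## 1 Introduction

Mobile health interventions deliver brief treatments, such as activity suggestions, many times to the same person. In a micro-randomized trial (MRT), the treatment is randomized at each of these decision points (Liao et al., 2016; Boruvka et al., 2018). The treatment often has several levels, corresponding to different contents or framings of a message. After the trial, the scientific team must choose between deploying one level for everybody and building a system that matches levels to people.

Lin and Qian (2025, 2026) developed estimators and sample size formulas for categorical treatments, extending the formulas for binary treatments of Liao et al. (2016) and Cohn et al. (2023). Their formulas power a trial to compare levels on average, and Lin and Qian (2025) left sample size calculation for effect moderation open. Averages cannot settle the choice above, because two levels with equal average effects may each be much better for half of the population. Nor is it enough to detect heterogeneity, because effects may vary widely while one level remains best for everyone.

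We ask how large and how long an MRT must be to show that no level is best for everyone. Our main result, Theorem 3, gives the minimax detectable gain over all tests and all designs, including designs that adapt within and across participants. The sample size is quadratic in $K/T$, whereas that for an average contrast is linear. Theorem 4 gives the corresponding rate for the conventional design and shows that it can lose a factor of order $K$ in follow-up. Theorem 1 determines what can be learned with unlimited participants.

Tests for qualitative interaction with observed subgroups go back to Gail and Simon (1985). Li and Brunskill (2026) and Whitehouse et al. (2026) give asymptotic inference for the value of rules based on observed covariates. Kong et al. (2020) and Lee et al. (2023) estimate the optimal value in linear contextual bandits, the latter by polynomial approximation of the maximum. Our moderator is the person, and it is accessible only through repeated randomization, as Senn (2016) emphasized for crossover trials.

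The closest minimax results concern one parameter per person. Tian et al. (2017) and Vinayak et al. (2019) estimate its distribution with errors $1/T$ and $(T\log n)^{-1/2}$, depending on the regime. Juditsky and Nemirovski (2002) obtain rates, up to logarithmic factors, for testing positivity of a Gaussian signal. To our knowledge, the dependence on $K$, the quadratic law and the separation between designs are new.

Several tools are borrowed. Lower bounds by moment matching follow Lepski et al. (1999), and the use of Chebyshev polynomials is close to Wu and Yang (2019). The scale $\sqrt K$ is familiar from approximate inclusion–exclusion and the Boolean OR function (Linial and Nisan, 1990; Nisan and Szegedy, 1994; Ben-David et al., 2018). Our approximation of the maximum adapts the search recursion of Høyer et al. (2003), and Wang et al. (2021) give a related quantum algorithm with logarithmic losses. Bogdanov et al. (2019) prove indistinguishability bounds for noiseless bits in the spirit of our use of Lemma B.3. Offering each participant a subset of levels is the incomplete block idea of Yates (1936).

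Section 2 defines the gain from tailoring, and Section 3 treats its identification. Section 4 presents the design, the test and the sample size results. Section 5 is a discussion. All proofs are in the Supplementary Material.

## 2 Definition and Assumptions

### 2.1 Notation

There are $n$ participants, each followed for $T$ decision points at which they are available for treatment. At decision point $t$, a participant with history $H_t$ receives $A_t\in\{0,1,\dots,K\}$, and a proximal outcome $Y_t\in[0,1]$ is recorded. Level 0 is the reference level. The history contains covariates and past treatments and outcomes.

A *design* chooses the next participant and level using external random numbers and any data collected so far, from any participant. A design is *conventional* if all assignments are independent and $P(A_t=k)=p_t(k)$ is the same for every participant. This is the class covered by the formula of Lin and Qian (2025).

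We write $[K]=\{1,\dots,K\}$ and
$$\ell=\log(eK),\qquad L=\min\{T,\log(en)\}.$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.2 Potential outcomes and the gain from tailoring

**Assumption 1.**

(a) Participants are independent draws from a population, there is no interference, and observed data equal the potential outcomes under the assigned treatments.

(b) Each participant has an unobserved baseline vector $\theta=(\theta_0,\dots,\theta_K)$, with $\theta_0=0$, such that for all $t$, $k$ and treatment sequences $\bar a_{t-1}$,
$$E\{Y_t(\bar a_{t-1},k)-Y_t(\bar a_{t-1},0)\mid H_t(\bar a_{t-1}),\theta\}=\theta_k .$$

Under any design it follows that
$$E(Y_t\mid H_t,A_t=k,\theta)=\alpha_t(H_t,\theta)+\theta_k. \tag{1}$$
The function $\alpha_t$ and the distribution of $\theta$ are otherwise unrestricted. Time trends, serial correlation, unequal variances and delayed effects on the untreated outcome are all allowed. The marginal excursion effect of level $k$ is $E\theta_k$.

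Let $R_j=\max_k\theta_k-\theta_j\in[0,1]$ be the loss from giving a participant level $j$. The *gain from tailoring* is
$$\Gamma=E\max_k\theta_k-\max_kE\theta_k=\min_j ER_j .$$
No rule based on covariates or past responses can exceed the average proximal effect of the best common level by more than $\Gamma$. Moreover, $\Gamma=0$ exactly when one level is best for almost everyone.

## 3 Identifying the Gain from Tailoring

Call two populations *indistinguishable* if they generate the same distribution of data under every design with $T$ decision points. Let $\omega(T,K)$ be the supremum of $|\Gamma-\Gamma'|$ over indistinguishable pairs satisfying Assumption 1. Let $\omega_0(T,K)$ be the same supremum restricted to $\Gamma'=0$.

**Theorem 1 (Limits of identification).** *For all $T,K\ge1$:*

*(i) $\omega(T,K)\asymp\min(1,\sqrt K/T)$;*

*(ii) $\omega_0(T,K)\asymp\min(1,\ell^2/T^2)$.*

Thus order $\sqrt K/\epsilon$ decision points determine the gain to within $\epsilon$. For large $K$, this is too few for any participant to try every level. Establishing that a gain of size $\epsilon$ is nonzero takes only order $\ell/\sqrt\epsilon$ decision points.

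## 4 Sample Size for Detecting a Gain from Tailoring

### 4.1 Hypothesis, Design, and a Test with Guaranteed Type I Error and Power

We test
$$\mathcal H_0:\Gamma=0\qquad\text{against}\qquad\mathcal H_1(\epsilon):\Gamma\ge\epsilon .$$
The null hypothesis does not say which level is best, so every level must be ruled out. Algorithm 1 rules out a level by finding a participant for whom another level is better. Small blocks of levels resolve small differences, and large blocks find large differences that are rare.

> **Algorithm 1: Block design and elimination test.**
>
> **Input:** $n,T,K$; a type I error $\eta\le1/2$; a resolution $\delta\in\{1,\frac12,\frac14,\dots\}$ with $T\delta^2\ge12\Lambda$, where $\Lambda=\log(nK/\eta)$.
>
> 1. For $s\in\{1,\frac12,\dots,\delta\}$, set
> $$m_s=\min\Big\{K+1,\Big\lfloor \frac{Ts^2}{6\Lambda}\Big\rfloor\Big\},\qquad \kappa_s=\frac{m_s(m_s-1)}{K(K+1)},\qquad W=\sum_s \frac{s}{\kappa_s}.$$
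> 2. Independently for each participant, draw $s$ with probability $s/(\kappa_sW)$, and then a uniformly random block of $m_s$ levels.
> 3. Micro-randomize the participant uniformly within the block. For $j\ne k$ in the block, compute
> $$\hat d_{kj}=\frac{m_s}{T}\sum_{t=1}^T\{\mathbb 1(A_t=k)-\mathbb 1(A_t=j)\}(Y_t-\tfrac12).$$
> 4. Eliminate level $j$ if $\hat d_{kj}\ge s/2$ for some participant and some $k$.
>
> **Output:** Reject $\mathcal H_0$ if every level is eliminated.

**Theorem 2 (Finite-sample guarantee).** *Under Assumption 1:*

*(i) The probability that a given level $j$ with $ER_j=0$ is eliminated is at most $\eta$. Hence the type I error is at most $\eta$.*

*(ii) Level $j$ survives with probability at most $\exp[-nE\{R_j\mathbb 1(R_j\ge\delta)\}/(4W)]$. In particular, the power under $\mathcal H_1(\epsilon)$ is at least $1-b$ if $\delta\le\epsilon/2$ and*
$$n\ge\frac{8W}{\epsilon}\log\frac{K+1}{b}. \tag{2}$$

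*(iii) $W\le2+186(K+1)^2\Lambda^2/(T^2\delta^3)$.*

### 4.2 The Minimax Sample Size

Say that a design *detects* $\epsilon$ if some test has type I error at most 0.05 throughout $\mathcal H_0$ and power at least 0.8 throughout $\mathcal H_1(\epsilon)$. Let $\epsilon^*(n,T,K)$ be the infimum of the values detected by some design. Since $\mathcal H_1(1)$ is empty, $\epsilon^*\le1$. Define
$$\rho_1=\frac{\ell}{n},\qquad \rho_2=\frac{\sqrt{K/T}}{\{n\log(en)\}^{1/4}},\qquad \rho_3=\frac{\min(\ell,L)^2}{\sqrt{TL^3}},\qquad \rho=\min(1,\rho_1+\rho_2+\rho_3).$$

**Theorem 3 (Minimax detectable gain).** *For all $n,T,K\ge1$,*
$$c\,\rho\le\epsilon^*(n,T,K)\le C\,\ell\,\rho .$$
*If $n\ge K^3$, then $\epsilon^*(n,T,K)\asymp\rho$. The upper bounds are attained by designs whose assignments do not depend on outcomes.*

The term $\rho_1$ is the cost of enrolling, for every level, someone whom it serves badly. The term $\rho_2$ is the cost of observing a level and a better competitor in the same person. The term $\rho_3$ is the limit imposed by noise within a person, and recruitment reduces it only logarithmically.

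**Corollary 1 (Sample size).** *Let $\epsilon\le c$ and $T\ge C\epsilon^{-2}\log(eK/\epsilon)$, and put $v=K/(T\epsilon^2)$. The least number $n^*$ of participants with which some design detects $\epsilon$ satisfies*
$$c\Big\{\frac{\ell}{\epsilon}+\frac{v^2}{\log(e+v)}\Big\}\le n^*\le C\Big\{\frac{\ell}{\epsilon}+v^2\,\ell\log^2\frac{eK}{\epsilon}\Big\}.$$

**Remark 1.** Theorem 2 and Corollary 1 do not need effects to be constant in time. Replace $\theta_k$ in (1) by an arbitrary person-specific trajectory $\theta_{tk}$ fixed at baseline, and define $R_j$ and $\Gamma$ from the time averages. The proof of Theorem 2 is unchanged, and the lower bound persists because the model is larger.

### 4.3 Performance of the Conventional Design and Practical Guidelines

Let $\epsilon^*_{\rm conv}$ be the analogue of $\epsilon^*$ for conventional designs. Put $L'=\log(enK)$ and
$$\rho_{\rm conv}=\min\bigg\{1,\ \frac\ell n+\Big(\frac{\ell}{L'}\Big)^2\min\Big(1,\sqrt{KL'/T}\Big)\bigg\}.$$

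**Theorem 4 (Conventional designs).** *For all $n,T,K\ge1$, we have $\epsilon^*_{\rm conv}\ge c\rho_{\rm conv}$. There is an absolute constant $C_0$ such that, if $T\ge C_0KL'$, then $\epsilon^*_{\rm conv}\asymp\rho_{\rm conv}$, and equal randomization probabilities attain this rate.*

Table 1 collects consequences of Theorems 1, 3 and 4.

**Table 1.** Order of the follow-up that is necessary and sufficient, for $\epsilon\le c$. The last two rows assume $K^3\ge C\ell/\epsilon$.

| Goal | Participants | Design | Decision points |
|---|---|---|---|
| Detect a gain $\epsilon$ | unlimited | best | $\ell/\sqrt\epsilon$ |
| Determine the gain within $\epsilon$ | unlimited | best | $\sqrt K/\epsilon$ |
| Detect a gain $\epsilon$ | $K^3$ | best | $\ell/\epsilon^2$ |
| Detect a gain $\epsilon$ | $K^3$ | conventional | $K\ell/\epsilon^2$ |

These rates suggest three guidelines for a trial meant to justify tailoring.

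- If follow-up is too short to resolve every level in each person, randomize participants to subsets of levels at enrollment.
- Favor longer follow-up over more participants when $\rho_2$ dominates. Halving $T$ then roughly quadruples the required $n$, whereas it doubles $n$ for an average contrast.
- Do not count on response-adaptive randomization. It improves the minimax detectable gain by at most a factor of order $\ell$.

## 5 Discussion

We determined how participants, follow-up and treatment levels trade off when an MRT is used to decide whether tailoring helps. This aim calls for a different sample size from the comparison of average effects. With many levels, it also calls for a different design.

Three limitations remain. First, a factor $\log(eK)$ separates the bounds of Theorem 3 when $n<K^3$. Second, our constants are conservative and we report no simulations. Formula (2) is a guarantee, and tighter thresholds would be needed for trials of typical current length. Third, we assume bounded outcomes and exclude habituation, in which past treatment changes the effect of present treatment. Under habituation, the gain itself depends on the deployment policy.

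# Supplementary Material

## A Technical Details for Section 3 on Identification

### A.1 Additional Definitions

**Comparisons.** A *comparison of $k$ with $j$* assigns each of the two levels with probability $1/2$. It then draws a random sign with mean $2Y_t-1$ and reverses this sign if $A_t=j$. By (1), the result has mean $\theta_k-\theta_j$ given $\theta$ and the past. Successive comparisons of prespecified pairs are therefore independent given $\theta$.

**Binary populations.** A *binary population* is specified by a law of $x\in[-1,1]^{K+1}$. There are no covariates, and given $x$ and the past, $Y_t$ is Bernoulli with mean $(1+x_{A_t})/2$. Assumption 1 holds with $\theta_k=(x_k-x_0)/2$, so
$$2\Gamma=E\max_kx_k-\max_kEx_k.$$
Each participant's likelihood factor is a polynomial of degree at most $T$ in $x$. Two binary populations with equal moments of total degree at most $T$ are thus indistinguishable.

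**Chebyshev polynomials.** Let $\chi_D(u)$ be the Chebyshev polynomial of the first kind of degree $D$, evaluated at $1+2u$. Then
$$\chi_D(u)=\prod_{l=1}^D(1+u/a_l),\qquad a_l=\sin^2\frac{(2l-1)\pi}{4D}.$$
We have $|\chi_D|\le1$ on $[-1,0]$ and $\chi_D(1)\le6^D$. On $[0,1]$,
$$\chi_D(u)=\cosh(2D\,\mathrm{arsinh}\sqrt u)\ge\cosh(D\sqrt u).$$

**Classical facts.** We use the following results (DeVore and Lorentz, 1993).

- If $\deg Q\le d$ and $|Q|\le A$ on $[-1,1]$, then $|Q'(u)|\le A\min\{d^2,d/\sqrt{1-u^2}\}$ there (Markov, Bernstein).
- For the same $Q$ and complex $w$, $|Q(w)|\le A(|w|+\sqrt{1+|w|^2})^d\le Ae^{d|w|}$ (Bernstein).
- A 1-Lipschitz function on $[-1,1]$ is within $C/d$ of a polynomial of degree $d$ (Jackson). For $|u|$, the error is at least $c/d$ (Bernstein).

### A.2 Lemmas

**Lemma A.1.** *Let $F$ be a polynomial with values in a complex normed space, with $\|F(w)\|\le Be^{D/4}$ on $|w|=2a$. On $|w|\le a$, it differs from its Taylor polynomial of degree $D$ at zero by at most $Be^{-0.44D}$.*

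*Proof.* Cauchy's estimate bounds the remainder by $Be^{D/4}\sum_{j>D}2^{-j}$, and $\log2-1/4>0.44$. ∎

**Lemma A.2.** *Let $d_1,\dots,d_K\in[-1,1]$ be random and $R=\max(0,d_1,\dots,d_K)$. Then*
$$\sum_{k=1}^K\{E\chi_D(d_k)+1\}\ge\cosh(D\sqrt{ER})-1.$$

*Proof.* The terms $\chi_D(d_k)+1$ are nonnegative. Their sum is at least $\chi_D(R)-1$, since either $R=0$ or $R=d_k$ for some $k$. Apply Jensen's inequality to $u\mapsto\cosh(D\sqrt u)$, which is convex because its power series has nonnegative coefficients. ∎

**Lemma A.3.** *For $D\ge1$ and $0<y\le1$, there are probability measures $\lambda_0$ on $[-1,0]$ and $\lambda_1$ on $[-1,0]\cup\{y\}$ that have equal moments up to order $D$ and satisfy*
$$\lambda_1\{y\}\ge\max(e^{-2D\sqrt y},\,1-D^2y).$$

*Proof.* The nodes $u_l=-\sin^2\{l\pi/(2D)\}$, $0\le l\le D$, satisfy $\chi_D(u_l)=(-1)^l$. Lagrange interpolation gives $p(y)=\sum_lw_lp(u_l)$ whenever $\deg p\le D$, and $w_l$ has sign $(-1)^l$. Taking $p=1$ and $p=\chi_D$ shows that the positive weights sum to
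$$Z=\{1+\chi_D(y)\}/2=\cosh^2(D\,\mathrm{arsinh}\sqrt y)\le\cosh^2(D\sqrt y).$$
Let $\lambda_0$ put mass $w_l^+/Z$ at $u_l$. Let $\lambda_1$ put mass $w_l^-/Z$ at $u_l$ and mass $1/Z$ at $y$. Finally, use $\cosh^{-2}z\ge\max(e^{-2z},1-z^2)$. ∎

**Lemma A.4.** *Let $0<r\le1$ and $y=\min\{1,\ell^2/(4D^2)\}$, and let $\mathcal K\subseteq[K]$ have at least $K/2$ elements. For $a=0,1$, define a binary population $G_a$ by drawing $x_k/r$ independently from $\lambda_a$ for $k\in\mathcal K$ and setting the other coordinates to zero. The two populations have equal moments of total degree at most $D$. Moreover, $\Gamma=0$ under $G_0$ and $\Gamma\ge0.08\,ry$ under $G_1$.*

*Proof.* The moments agree by independence. Under $G_0$, level 0 is always best. Under $G_1$ the means are the same, so $\max_kEx_k=0$. Each $k\in\mathcal K$ has $x_k=ry$ with probability at least $1/(eK)$. Hence $E\max_kx_k\ge(1-e^{-1/(2e)})ry\ge0.16\,ry$. ∎

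**Lemma A.5.** *Let $\mathcal E$ be the least uniform error in approximating $M(x)=\max(0,x_1,\dots,x_K)$ on $[-1,1]^K$ by a polynomial of total degree at most $T$. Then $\mathcal E\asymp\min(1,\sqrt K/T)$.*

*Proof.* Call a polynomial a *coin* if it maps the cube into $[0,1]$. Suppose a coin $f$ is at most $\alpha$ on one set and at least $\beta>\alpha$ on another. Then $P\{\mathrm{Bin}(m,f)>m(\alpha+\beta)/2\}$ is a coin of degree at most $m\deg f$. By Hoeffding's inequality, it is within $e^{-m(\beta-\alpha)^2/2}$ of 0 on the first set and of 1 on the second. We call this operation amplification.

**Step 1: A coin separating $M\le a$ from $M\ge a+s$.** Let $0\le a<a+s\le1$. Jackson's theorem and amplification give univariate coins $g_j$, $j\ge0$, of degree at most $C(j+1)/s$. These are within $100^{-(j+1)}$ of 0 on $[-1,a]$ and of 1 on $[a+s,1]$. Define
$$f_j=\frac1K\sum_{k=1}^K\prod_{l=0}^jg_l(x_k),\qquad B_0=1,\qquad b_j=B_jf_j,\qquad B_{j+1}=B_j(3-4b_j)^2 .$$
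We have $f_{j+1}\le f_j$, and $u(3-4u)^2\le1$ on $[0,1]$. By induction, each $b_j$ is a coin and $B_j\le9^j$. Also $\deg B_{j+1}\le3\deg B_j+C(j+1)^2/s$, so $\deg b_j\le C3^j/s$.

Let $J=\lceil\log_9K\rceil$ and $S=\sum_{j\le J}b_j$. If $M\le a$, then $S\le\sum_j9^j100^{-(j+1)}=1/91$.

If $M\ge a+s$, then $f_J\ge0.98/K$, and we claim that $S\ge1/4$. Otherwise $B_J\ge9^J(1-8S/3)\ge K/3$, which gives $b_J>1/4$, a contradiction.

The coin $1-\prod_{j\le J}(1-b_j)$ is therefore at most $1/91$ in the first case and at least $1/5$ in the second. After amplification, its error is at most $e^{-m}$ at degree $Cm\sqrt K/s$, for any integer $m\ge1$.

**Step 2: Upper bound.** Run a randomized search with stages $l=0,\dots,N-1$, starting from $[0,1]$. At stage $l$, the current interval $[a,a+3s]$ has length $(2/3)^l$. Toss a coin that separates $M\le a+s$ from $M\ge a+2s$ with error $e^{-(N-l)}$. Keep the upper two thirds on heads and the lower two thirds on tails. Output the left endpoint of the final interval.

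The expected output is a polynomial in $x$ of degree at most
$$C\sqrt K\sum_{l<N}(N-l)(3/2)^l\le C\sqrt K(3/2)^N.$$
Splitting according to the first stage at which the interval loses $M$ bounds its error by
$$(2/3)^N+\sum_{l<N}e^{-(N-l)}(2/3)^l\le C(2/3)^N .$$
Choose the largest $N$ for which the degree bound is at most $T$. If there is none, use the zero polynomial.

**Step 3: Lower bound.** For $K<324$, restrict to one coordinate and use the lower bound for $|u|$. For $K\ge324$, put $D=\min(8T,\lfloor\sqrt K/2\rfloor-1)\ge8$. It suffices to rule out a polynomial $p$ of degree at most $T$ with error $\zeta\le10^{-3}D/T$.

Let $\xi$ have independent Bernoulli$(q)$ coordinates. Then $Ep(h\xi)=\sum_jh^jp_j(q)$ with $\deg p_j\le j$. For $|h|\le1$, this is within $\zeta$ of $\max(h,0)\phi(q)$, where $\phi(q)=1-(1-q)^K$. Fix $q\in[0,1]$ and set
$$Q(h)=\frac{Ep(h\xi)-p(0)}h=\sum_{j\ge0}h^jp_{j+1}(q),\qquad A=\max_{|h|\le1}|Q(h)|.$$
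For $1/(4T)\le|h|\le1$, we have $|Q(h)|\le1+8\zeta T$. On the remaining interval, Bernstein's inequality gives $|Q'|\le2TA$. Thus $A\le1+8\zeta T+A/2$, so $A\le2+0.016D$.

Take $h=D/(8T)\le1$. On $|w|=2h$, we have $|Q(w)|\le Ae^{D/4}$. By Lemma A.1, $\tilde Q(q)=\sum_{j\le D}h^jp_{j+1}(q)$ satisfies
$$|\tilde Q(q)-\phi(q)|\le2\zeta/h+(2+0.016D)e^{-0.44D}<0.1\qquad(0\le q\le1).$$
Hence $\tilde Q(1/K)-\tilde Q(0)\ge0.43$ and $|\tilde Q-1/2|\le0.6$ on $[0,1]$. Since $\deg\tilde Q\le D+1$, Markov's inequality gives $0.43K\le1.2(D+1)^2\le0.3K$, a contradiction. ∎

### A.3 Proof of Theorem 1

A product of comparisons with level 0 is unbiased for the corresponding monomial in $\theta$. Indistinguishable populations therefore share all moments of $\theta$ of total degree at most $T$.

(i) They share $\max_kE\theta_k$, and their values of $EM(\theta)$ differ by at most $2\mathcal E$. Thus $\omega\le2\mathcal E$.

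Conversely, the Hahn–Banach and Riesz theorems give a signed measure of norm one on $[-1,1]^K$ that annihilates polynomials of degree at most $T$ and integrates $M$ to $\mathcal E$. Its positive and negative parts each have mass $1/2$. Normalized, and with $x_0=0$, they define indistinguishable binary populations whose gains differ by $\mathcal E$. Lemma A.5 completes the proof of (i).

(ii) Suppose level $j$ is always best in one of two indistinguishable populations. Then $E\chi_T(\theta_k-\theta_j)\le1$ for every $k$, in both populations. In the other population, Lemma A.2 gives $\cosh(T\sqrt{ER_j})\le2K+1$. Hence $\Gamma\le\log^2(4K+2)/T^2$. The lower bound is Lemma A.4 with $D=T$ and $r=1$. ∎

## B Technical Details for Section 4 on Sample Size

### B.1 Lemmas

The first lemma gives a test for differences too small to be seen in any one participant.

**Lemma B.1 (Pair test).** *There is an absolute constant $n_0$ for which the following holds when $n\ge\max(n_0,K^3)$. Divide $\lfloor n/2\rfloor$ participants as evenly as possible among the ordered pairs $(k,j)$ of distinct levels. Suppose each supplies $S\ge1$ comparisons of $k$ with $j$. Put*
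$$D=\min\{S,\lfloor(\log n)/22\rfloor\},\qquad r=\sqrt{D/S}.$$
*There is a rule that, with probability at least $0.99$, eliminates no level with $ER_j=0$ and eliminates every level with $E\min(R_j,r)\ge Cr\ell^2/D^2$.*

*Proof.* Let $m$ be the largest odd integer not exceeding $S/D$, so that $m\ge S/(3D)$. For each participant, form $D$ disjoint batches of $m$ comparisons, with majority signs $Z_1,\dots,Z_D$. Given $\theta$, these signs are independent with mean $\mu(\theta_k-\theta_j)$, where $\mu$ is odd and
$$\mu'(d)=m\binom{m-1}{(m-1)/2}2^{-(m-1)}(1-d^2)^{(m-1)/2}.$$
Thus $\mu$ is increasing, and $\mu'\ge c\sqrt m$ on $[0,m^{-1/2}]$. It follows that $\mu(d)\ge c\min(1,d/r)$ for $d\ge0$.

Set $\Phi_{kj}=\prod_{l=1}^D(1+Z_l/a_l)$. Then
$$E(\Phi_{kj}\mid\theta)=\chi_D\{\mu(\theta_k-\theta_j)\},\qquad |\Phi_{kj}|\le6^D\le n^{1/12}.$$
Eliminate $j$ if the group average of $\Phi_{kj}$ exceeds 2 for some $k$.

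There are at most $2n^{2/3}$ groups, each of size at least $n^{1/3}/5$ for large $n$. By Hoeffding's inequality, all averages are at distance less than 1 from their expectations, except with probability at most $4n^{2/3}\exp(-n^{1/6}/10)\le0.01$. Work on this event.

If $ER_j=0$, then $E\Phi_{kj}\le1$ for all $k$, and $j$ survives. If $E\min(R_j,r)\ge Cr\ell^2/D^2$ with $C$ large, Lemma A.2 applied to $\mu(\theta_k-\theta_j)$ gives
$$\sum_{k\ne j}(E\Phi_{kj}+1)\ge\cosh\big\{D\sqrt{E\mu(R_j)}\big\}-1\ge4K .$$
Some $E\Phi_{kj}$ is then at least 3, and $j$ is eliminated. ∎

For the lower bounds, $\|\cdot\|$ denotes the $L_1$ norm of a measure. A *strategy* $\sigma$ for one participant chooses level $k_t$ as a deterministic function of the previous signs $z_s=2Y_s-1$. For $z\in\{-1,1\}^T$, write
$$P^\sigma_x(z)=\prod_{t=1}^T\frac{1+z_tx_{k_t}}2 .$$
For complex $w$, we have $(|1+w|+|1-w|)/2\le\sqrt{1+|w|^2}$. Summing over $z_T,\dots,z_1$ in turn therefore gives, for complex $x$,
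$$\|P_x^\sigma\|\le(1+\|x\|_\infty^2)^{T/2}. \tag{3}$$

**Lemma B.2.** *Under any design, the laws of the trial data in two binary populations $G$ and $G'$ are at distance at most $n\max_\sigma\|\int P^\sigma_x\,d(G-G')\|$.*

*Proof.* Change the participants' laws from $G$ to $G'$ one at a time. At the step for participant $i$, condition on the design's random numbers and on all latent variables and outcome randomness of the other participants. The design then acts on participant $i$ as a strategy, and all data are a function of that participant's signs. Average over the conditioning and sum over $i$. ∎

The next lemma is the key to the quadratic law. It replaces the exponent of order $Th^2$ in (3) by one of order $Th^2|q|$ when only a fraction $q$ of the levels is raised. This holds even though a strategy can concentrate on a raised level once it finds one.

**Lemma B.3.** *Let $0<h\le1/2$ and let $\sigma$ be any strategy. Let $F(q)=EP^\sigma_{h\xi}$, where $\xi_0,\dots,\xi_K$ are independent Bernoulli$(q)$. Regarded as a polynomial in $q$,*
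$$\|F(q)\|\le\exp(37\,Th^2|q|)\qquad\text{for all complex }|q|\le1 .$$

*Proof.* Let $E_0$ denote expectation under $x=0$, where the signs are fair. Put
$$v_{k,t}=\prod_{s\le t:\,k_s=k}(1+hz_s)-1.$$
Then $\|F(q)\|=E_0\prod_k|1+qv_{k,T}|$. For $v\ge-1$, define
$$U(v)=1+v\,\mathrm{Re}\,q+2|q|\psi(v),\qquad \psi(v)=\begin{cases}v^2,&v\le1,\\2v-1,&v>1.\end{cases}$$

We claim that $|1+qv|\le U(v)$. For $|v|\le1$, this follows from $|1+w|\le1+\mathrm{Re}\,w+|w|^2/2$. For $v>1$, it follows from $|1+qv|\le1+|q|v$ and $\psi(v)\ge v$. Also $U(0)=1$ and $U\ge7/8$.

At each decision point, exactly one coordinate $v$ moves, to $v\pm h(1+v)$ with equal probabilities. If $v\ge3$, both values lie in $[1,\infty)$, where $U$ is affine, so the mean of $U$ is unchanged. If $v<3$, the fact that $\psi'$ is 2-Lipschitz bounds the increase in the mean by
$$2|q|h^2(1+v)^2\le32|q|h^2\le37|q|h^2U(v).$$
Hence $E_0\prod_kU(v_{k,t})$ grows by a factor of at most $1+37|q|h^2$ per step. ∎

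### B.2 Proof of Theorem 2

Condition on $\theta$, $s$ and the block. The summands $m_s\{\mathbb 1(A_t=k)-\mathbb 1(A_t=j)\}(Y_t-\frac12)$ have conditional mean $\theta_k-\theta_j$ and conditional variance at most $m_s/2$. After centering, they are bounded by $m_s$.

Freedman's (1975) inequality says that a martingale with increments bounded by $B$ and total conditional variance at most $V$ reaches $a$ with probability at most $\exp\{-a^2/(2V+2Ba/3)\}$. Each of the two events $\pm\{\hat d_{kj}-(\theta_k-\theta_j)\}\ge s/2$ thus has probability at most
$$\exp\{-3Ts^2/(16m_s)\}\le e^{-\Lambda}.$$

(i) Eliminating a level that is always best requires one of at most $nK$ such deviations, and $nKe^{-\Lambda}=\eta$.

(ii) Suppose $R_j\ge s$. With probability at least $\kappa_s$, the block contains both $j$ and a best level for the participant. Level $j$ is then eliminated with probability at least $1-e^{-\Lambda}\ge1/2$. So each participant independently eliminates $j$ with probability at least
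$$\frac1{2W}\sum_ssP(R_j\ge s)\ge\frac{E\{R_j\mathbb 1(R_j\ge\delta)\}}{4W}.$$
Under $\mathcal H_1(\epsilon)$ with $\delta\le\epsilon/2$, the expectation is at least $\epsilon/2$ for every $j$. A union bound gives the stated power.

(iii) If $m_s=K+1$, then $\kappa_s=1$. Otherwise $m_s\ge Ts^2/(9\Lambda)$ and $\kappa_s\ge m_s^2/\{2(K+1)^2\}$. In both cases,
$$s/\kappa_s\le s+162(K+1)^2\Lambda^2/(T^2s^3).$$
Sum the two geometric series. ∎

### B.3 Proof of the Upper Bounds in Theorem 3

Let $C_1$ be a sufficiently large absolute constant. In both steps we may assume $\epsilon<1$, so that $\rho=\rho_1+\rho_2+\rho_3$.

**Step 1: $n<\max(n_0,K^3)$.** Put $\epsilon=C_1\ell\rho$. Use Algorithm 1 with $\eta=0.05$ and $\delta\in(\epsilon/4,\epsilon/2]$. Here $\Lambda\le C\ell$, so by Theorem 2 it suffices that
$$\epsilon\ge C\Big\{\frac\ell n+\frac{\ell^{3/4}\sqrt{K/T}}{n^{1/4}}+\sqrt{\frac\ell T}\Big\}.$$
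Since $\log(en)\le C\ell$, we have $\rho_2\ge c\sqrt{K/T}\,(n\ell)^{-1/4}$ and $\rho_3\ge c/\sqrt T$. The condition therefore holds. If $K^3\le n<n_0$, then $\ell$ is bounded, so this also gives $\epsilon^*\le C\rho$.

**Step 2: $n\ge\max(n_0,K^3)$.** Put $\epsilon=C_1\rho$. We have $\ell\le L$, since otherwise $L=T$ and $\rho_3=1$. Apply the pair test to $\lfloor n/2\rfloor$ participants with $S=T$. Then $D\asymp L$ and $r\ell^2/D^2\asymp\rho_3$.

Apply Algorithm 1 to the other participants, with $\eta=0.025$ and the smallest admissible $\delta$. If no $\delta$ is admissible, omit this part and set $\delta=2$. Since $\Lambda\le C\log n$, in either case $\min(1,\delta)\le Cr$. Reject $\mathcal H_0$ if each level is eliminated by at least one part. The type I error is at most $0.035$.

Under $\mathcal H_1(\epsilon)$, each level $j$ falls into one of two cases.

*Case 1: $E\{R_j\mathbb 1(R_j<\delta)\}\ge\epsilon/2$.* Then $E\min(R_j,r)\ge c\epsilon\ge cC_1\rho_3$. The pair test eliminates all such levels with probability at least $0.99$.

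*Case 2: $E\{R_j\mathbb 1(R_j\ge\delta)\}\ge\epsilon/2$.* Then $\delta\le1$. Theorem 2(iii) and $T\delta^2\ge12\Lambda$ give $W\le2+CK^2\delta\le2+CK^2r$. As $n/K^2\ge n^{1/3}\ge cL^2$,
$$\frac{n\epsilon}W\ge cC_1\min\Big(\ell,\frac{n\ell^2}{K^2L^2}\Big)\ge cC_1\ell .$$
By Theorem 2(ii), level $j$ survives with probability at most $0.1/(K+1)$.

The power is therefore at least $0.89$. ∎

### B.4 Proof of the Lower Bound in Theorem 3

Fix a design. Suppose the law of the data under an alternative population is within $L_1$ distance 1 of a mixture of null laws. A test with type I error at most $0.05$ then has power at most $0.55$ against that population. We construct such an alternative for each term of $\rho$. Put $D_n=\lceil4\log(en)\rceil$, so that
$$2ne^{-0.44D_n}\le0.35. \tag{4}$$

**Step 1: The term $\rho_1$.** Let $p=\min\{1/2,\log(K+2)/(2n)\}$. In the alternative, $-x_0,\dots,-x_K$ are independent Bernoulli$(p)$, so $\Gamma=(p-p^{K+1})/2\ge p/4$. The $j$th null population is obtained by setting $x_j=0$.

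Reveal every participant's $x$. The likelihood ratio of the uniform mixture of null laws to the alternative is
$$\frac{(1-p)^{-n}}{K+1}\sum_{j=0}^K\mathbb 1(x_j=0\text{ for all participants}).$$
Its variance is $\{(1-p)^{-n}-1\}/(K+1)\le(e^{2np}-1)/(K+1)\le1$. The distance is thus at most 1, and $\epsilon^*\ge c\min(1,\rho_1)$.

**Step 2: The term $\rho_3$.** Use Lemma A.4 with $\mathcal K=[K]$. If $T\le D_n$, take $D=T$ and $r=1$, which makes the populations indistinguishable.

Otherwise take $D=D_n$ and $r^2=D/(8T)$. By (3), $\|P^\sigma_{wx}\|\le e^{D/4}$ when $|w|=2$ and $\|x\|_\infty\le r$. By Lemma A.1, $P_x^\sigma$ is within $e^{-0.44D}$ of a polynomial in $x$ of total degree at most $D$. That polynomial has the same expectation in both populations. Lemma B.2 and (4) bound the distance by $0.35$.

In both cases $D\asymp L$ and $r\asymp\sqrt{L/T}$, so $\epsilon^*\ge0.08\,ry\ge c\rho_3$.

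**Step 3: The term $\rho_2$.** We first make a population in which most people have a raised level resemble one in which few people do. In the second population, we then hide a level that is best for everyone. Put $D=D_n$ and
$$h^2=\min\Big\{\frac14,\frac{K+1}{100\,T\sqrt{nD}}\Big\},\qquad u=\frac{Th^2}{K+1}\le\frac1{100\sqrt{nD}}.$$
Then $h\asymp\min(1,\rho_2)$.

Suppose first that $Th^2<D$. If $n\le(eK)^4$, then $h\le C\sqrt{L/T}\le C\rho_3$. If $n>(eK)^4$, then $h\le Cn^{-1/8}T^{-1/2}\le C\rho_3$. In either case, Step 2 gives $\epsilon^*\ge ch$.

Now suppose $Th^2\ge D$. Set
$$y=\frac{600u}D\le1,\qquad q_0=\frac2{y(K+1)}=\frac D{300Th^2}\le\frac1{300}.$$
Take $\lambda_0,\lambda_1$ from Lemma A.3. For each participant, draw $V$ from one of these measures and put
$$q=\frac{y-V}{y(K+1)}\in[0,q_0].$$
Then set $x=h\xi$, where $\xi$ has independent Bernoulli$(q)$ coordinates. Call the population the *alternative* when $V\sim\lambda_0$, and the *intermediate* population when $V\sim\lambda_1$.

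In the alternative, $q\ge1/(K+1)$ always. Hence
$$\Gamma\ge\tfrac12h(1-e^{-1}-q_0)\ge0.3h.$$
In the intermediate population, $P(q>0)\le D^2y=600Du$.

The two laws of $q$ have equal moments up to order $D$. On $|q|=2q_0$, Lemma B.3 gives $\|F(q)\|\le e^{74D/300}\le e^{D/4}$. By Lemmas A.1 and B.2 and by (4), the two laws of the trial data are within distance $0.35$.

For each $j$, modify the intermediate population by setting $x_j=h$ whenever $q>0$. Level $j$ is then best for everyone, since $x=0$ when $q=0$. This is a null population.

Compare the joint laws of the data and all variables $(q,\xi)$ before and after the modification. The conditional law of an outcome changes only when level $j$ is assigned to a participant with $q>0$ and $\xi_j=0$. Each such assignment contributes $-\frac12\log(1-h^2)\le h^2$ to the Kullback–Leibler divergence. Let $N_j$ count assignments of level $j$ to participants with $q>0$. By the chain rule, the divergence of the intermediate law from the $j$th null law is at most $h^2EN_j$, with the expectation taken under the intermediate law.

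Whatever the design, $\sum_jEN_j\le600\,nTDu$. For some $j$, the divergence is therefore at most $600nDu^2\le0.06$. By Pinsker's inequality, the corresponding $L_1$ distance is at most $\sqrt{0.12}<0.35$.

The alternative is thus within distance $0.7$ of a null law, so $\epsilon^*\ge0.3h$. Steps 1–3 together give $\epsilon^*\ge c\rho$. ∎

### B.5 Proof of Corollary 1

If $\epsilon$ is below a sufficiently small constant and is detected, Theorem 3 gives $\epsilon\ge c\rho_1$ and $\epsilon\ge c\rho_2$. These inequalities say that $n\ge c\ell/\epsilon$ and $n\log(en)\ge cv^2$, which proves the lower bound.

For the upper bound, write $\lambda=\log(eK/\epsilon)$ and take $n=\lceil C_1\ell(\epsilon^{-1}+v^2\lambda^2)\rceil$, $\eta=0.05$ and $\delta\in(\epsilon/4,\epsilon/2]$. The condition on $T$ gives $v\lambda\le K$, so $\Lambda\le C\lambda\log(eC_1)$. By Theorem 2(iii), inequality (2) holds with $b=0.2$ when $C_1$ is large. The resolution $\delta$ is admissible when the constant in the condition on $T$ is large enough. ∎

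### B.6 Proof of Theorem 4

**Step 1: Lower bound.** The term $\ell/n$ follows from Theorem 3. Fix a conventional design. At least $K/2$ active levels satisfy $\sum_tp_t(k)\le2T/K$. Let $\mathcal K$ be the set of these levels, and use Lemma A.4 with
$$D=\lceil4L'\rceil,\qquad r^2=\min\{1,KD/(16T)\}.$$

Given the assignments, the data are independent across pairs of a participant and a level. Suppose such a pair, with its level in $\mathcal K$, has $N$ observations. By (3) and Cauchy's estimate on $|w|=2$, their laws in the two populations are within distance
$$2^{1-D}(1+4r^2)^{N/2}\le2^{1-D}(1+2r^2)^N.$$
Independence of the assignments gives $E(1+2r^2)^N\le\exp(4r^2T/K)\le e^{D/4}$. Summing over pairs bounds the total distance by $2nKe^{-0.44D}\le0.35$. The gain in the alternative is at least
$$0.08\,ry\ge c(\ell/L')^2\min\big(1,\sqrt{KL'/T}\big).$$

**Step 2: Upper bound.** Use equal probabilities and $\eta=0.025$. Let $\delta$ be the smallest dyadic number with $T\delta^2\ge6(K+1)\Lambda$. For large $C_0$, we have $\delta\le1$ and $\delta\asymp\sqrt{KL'/T}$. All blocks in Algorithm 1 now contain every level, so it is the equal-probability design, and $W\le2$.

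If $n<\max(n_0,K^3)$, then $L'\asymp\ell$. Theorem 2 shows that $2\delta+C\ell/n$ is detected, which gives the required bound.

Otherwise, also run the pair test on the same data, with $S=\lfloor T/(K+1)\rfloor$. For a participant allotted to $(k,j)$ in the analysis, each decision point with $A_t\in\{j,k\}$ is a comparison. By Chernoff's bound, everyone supplies at least $S$ comparisons, except with probability at most $n\exp[-T/\{4(K+1)\}]\le0.01$. Completing any short sequence with independent signs of the correct conditional mean shows that Lemma B.1 applies with failure probability $0.02$.

Here $D\asymp L'$ and $r\asymp\delta$. Reject when each level is eliminated by one of the two tests. The type I error is at most $0.045$. For $\epsilon\ge C(\ell/n+r\ell^2/D^2)$, the two cases in Step 2 of Section B.3, now with $W\le2$, give power at least $0.88$. ∎
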